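# Sparse Planning Graphs for Directed Hitting Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-stage planners search sparse graphs whose arcs carry directed temporal distances. For a general asymmetric distance, bounded stretch can require quadratically many arcs. We prove that expected hitting times behave much better. For any $n$ states of any finite irreducible Markov chain, a graph with $O(\epsilon^{-5}n\log^4 n\,\log 2\Phi)$ arcs connects every ordered pair in at most two stages, at no more than $2+\epsilon$ times the one-way hitting time. Here $\Phi$ is the ratio of the largest to the smallest nonzero hitting time among these states. No reversibility, mixing or latent linearity is assumed. The threshold $2$ is sharp: stretch exactly $2$ can require $n^2/2$ arcs. For plans that switch among $k$ policies, the size grows by a factor $k$, and the joint dependence on $n$, $k$ and $\Phi$ is optimal up to powers of $\log n$. The construction also gives each state a label of polylogarithmic size, such that two labels determine the one-way hitting time within a factor $1+\epsilon$.

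## 1 Introduction

Goal-conditioned agents often handle long horizons by searching a graph of stored states [4, 9]. Boock, Akgül, Çelikok and Kandemir [5] argue that its arcs should carry expected hitting times, which are directional and obey the triangle inequality. On a coreset of $n$ states, their planner keeps only a minimum spanning tree and a few nearest neighbours of each vertex. Their theory concerns how the costs are represented and does not address this pruning. We ask whether *any* sparse graph can preserve all directed hitting times.

The triangle inequality alone is not enough. Take $n/2$ sources and $n/2$ goals. Charge $1$ from each source to each goal, and $t+1$ for every other ordered pair of distinct states. This is a quasimetric, and preserving it within a factor $t$ requires all $n^2/4$ cheap arcs.

Earlier work avoids this obstruction in three ways, summarized in Table 1. *Symmetrizing methods* treat metrics [3] or round trips in digraphs [11], and their stretch grows with $n$ at near-linear size. *Electrical methods* cluster [2] or sketch [13] effective resistances. The sketches extend to commute times of irreversible chains [8], but commute times lose direction: on a directed $n$-cycle they all equal $n$. *Topological methods* retain direction by restricting the graph. Thorup's theorem for planar digraphs [14] is the closest in form to ours. We know of no earlier subquadratic graph with bounded one-way stretch for hitting times, even for reversible chains.

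**Table 1.** Sparse structures for distances. The notation $\tilde O$ hides powers of $\log n$, $\log\Phi$ and $1/\epsilon$.

| Method | Applies to | One-way | Stretch | Size |
|---|---|---|---|---|
| Metric spanners [3] | any metric | no | $2s-1$ | $O(n^{1+1/s})$ |
| Round-trip spanners [11] | any digraph | no | $2s+\epsilon$ | $\tilde O(n^{1+1/s})$ |
| Commute-time sketch [8] | any irreducible chain | no | $1+\epsilon$ (values) | $\tilde O(n)$ |
| Planar oracles [14] | planar digraphs | yes | $1+\epsilon$ | $\tilde O(n)$ |
| Tree plus $\kappa$ neighbours [5] | any costs | yes | can be $\Omega(n/\kappa)$ (Prop. 4.1) | $O(\kappa n)$ |
| **This work** | **any irreducible chain** | **yes** | $2+\epsilon$ (routes), $1+\epsilon$ (values) | $\tilde O(n)$ |

Our main idea is to order goals by their first visits along a random rollout. After a simple filtering step, the hitting times to these goals from any fixed source are nearly piecewise constant, up to a profile common to all sources (Theorem 3.2). A random ranking lets all sources share a small total amount of rollout (Lemma 3.1). Rollouts thereby play the role that separator paths play in [14].

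Several ingredients are borrowed. Records of a random ranking underlie least-element lists [6] and treaps [12]. The two-stage format is that of 2-hop labels [7]. The analysis uses Matthews' bound [10] and classical supermartingale inequalities.

## 2 Sparse Planning Graphs from Random Rollouts

### 2.1 Problem statement

Consider a controlled Markov process on a finite state space $\mathcal X$. Every policy $\pi$ considered below is assumed to induce an irreducible chain. Put $T_g=\inf\{t\ge0:X_t=g\}$ and $V^\pi(x,g)=\mathbb E_x^\pi T_g$. We drop the superscript when the policy is fixed.

Fix a coreset $S\subseteq\mathcal X$ of $n\ge2$ states. Let $V_{\min}$ and $V_{\max}$ be the extreme values of $V$ over ordered pairs of distinct states in $S$. The *aspect ratio* is $\Phi=V_{\max}/V_{\min}$. For several policies, $\Phi$ is the largest of their aspect ratios. The size of $\mathcal X$ does not enter our bounds.

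**Definition 2.1 (Planning graph).** Given policies $\pi_1,\dots,\pi_k$, assign the arc $(x,g)$ the cost $D(x,g)=\min_iV^{\pi_i}(x,g)$. Let $D^*(x,g)$ be the least cost of a route from $x$ to $g$ in the complete digraph on $S$. A digraph on $S$ has *stretch* $t$ if, for all $x,g\in S$, it contains a route from $x$ to $g$ of cost at most $tD^*(x,g)$.

A route is executed by running the best policy for each arc until its endpoint is hit, so its cost is its expected duration. For $k=1$, the triangle inequality gives $D^*=V$. For $k>1$, switching can be much faster than any single policy.

### 2.2 The Methodology: Region Covers

Fix one policy. We group goals into overlapping regions, each with an entrance that serves as a subgoal.

**Definition 2.2 (Region cover).** An *$\epsilon$-cover of load $\Lambda$* consists of an indexed family $\mathcal R$ of nonempty subsets of $S$, an entrance $e(R)\in S$ for each $R\in\mathcal R$, and a subfamily $\mathcal R(x)$ for each $x\in S$, such that:

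1. Each $\mathcal R(x)$ has at most $\Lambda$ regions, and each state belongs to at most $\Lambda$ regions.
2. Each pair $x\ne g$ is *served*: some $R\in\mathcal R(x)$ contains $g$ and satisfies
$$\max_{b\in R\cup\{e(R)\}}V(x,b)\le(1+\epsilon)V(x,g),\qquad V(e(R),g)\le(1+\epsilon)V(x,g).$$

**Theorem 2.3 (Existence of region covers).** For every finite irreducible chain, every coreset $S$ and every $\epsilon\in(0,1]$, there is an $\epsilon$-cover of load
$$\Lambda=O\big(\epsilon^{-5}\log^4n\,\log2\Phi\big).$$
The implied constant is universal.

Routing through the entrances answers our question.

**Corollary 2.4 (Sparse planning graphs).** For any $k$ policies there is a planning graph of stretch $2+\epsilon$ with $O(\epsilon^{-5}kn\log^4n\,\log2\Phi)$ arcs. For $k=1$, routes of at most two arcs attain this stretch.

The cover also gives a counterpart of the state features and task identifiers of [5], with sparse vectors and a min-plus readout in place of the inner product.

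**Corollary 2.5 (One-way labels).** There are maps $\phi,\omega:S\to[0,\infty]^{\mathcal R}$, with at most $\Lambda$ finite coordinates in each vector, such that for all $x\neq g$,
$$V(x,g)\le\min_{R\in\mathcal R}\big(\phi_R(x)+\omega_R(g)\big)\le(1+\epsilon)V(x,g).$$

The error is relative to $V(x,g)$ even when $V(g,x)$ is far larger.

### 2.3 The Algorithm: Ranked Rollout Cover

Set $\theta=\epsilon/20$. A *scale* is a number $r=2^iV_{\min}$ with $1\le i\le\lceil\log_2\Phi\rceil+1$. The *oscillation* of a function on a set is its maximum minus its minimum. One round of the algorithm has four components.

(i) **Ranked rollouts.** Draw a ranking of $S$ from the law given by Lemma 3.1. Independently, run one walk $W^h$ from each $h\in S$. Let $p(h)$ be the first state of $S$ on $W^h$ that is ranked above $h$. The *segment* $\gamma_h$ lists the states of $S$ visited before $p(h)$, in order of first visit, starting with $h$. For the top-ranked state, $p(h)$ is undefined and $\gamma_h$ lists all of $S$. Put $A(x)=\{x,p(x),p(p(x)),\dots\}$.

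(ii) **Filtering.** If $b_1=h,b_2,\dots,b_n$ is the first-visit order of $S$ along $W^h$, define
$$w_h(b_j)=\max_{i\le j}V(b_i,b_j).$$
For each scale $r$ and integer $0\le j\le1/\theta$, let $L(h,r,j)$ be the subsequence of $\gamma_h$ consisting of the states $b$ with $w_h(b)\le r$ and $\lfloor V(h,b)/(\theta r)\rfloor=j$.

(iii) **Region building.** Place a balanced binary tree over each nonempty list $L(h,r,j)$. The interval below each node is a region, and its first state is its entrance. Each state of the list lies in $O(\log n)$ of these regions. Each interval of the list is a union of $O(\log n)$ of them.

(iv) **Selection.** For each $x\in S$, each $h\in A(x)$ and all $r,j$, take the part of $L(h,r,j)$ that starts at its first state $b$ with $V(x,b)\le r$, if there is one. Cut this part into the fewest intervals on which $V(x,\cdot)$ has oscillation at most $5\theta r$. Write each interval as a union of $O(\log n)$ regions and add those regions to $\mathcal R(x)$.

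The final cover combines $O(\epsilon^{-1}\log n)$ independent rounds and discards overloads, as specified in Appendix C.3.

## 3 Theoretical Analysis

The analysis has two parts. The first shows that a round serves each pair with probability at least $\epsilon/2$. The second shows that selection needs few intervals. All proofs are in Appendix C.

### 3.1 Coverage Analysis

**Lemma 3.1 (Shared rollouts).** There is a law on rankings with the following properties.

1. For every $x\in S$,
$$\mathbb E|A(x)|+\mathbb E|\{h:x\in\gamma_h\}|\le3(1+\ln2n).$$
2. For every $x\ne g$ in $S$, with probability at least $\epsilon/(1+\epsilon)$ there is an $h\in A(x)$ with $g\in\gamma_h$ and $w_h(g)\le(1+\epsilon)V(x,g)$.

On the event in part 2, every state preceding $g$ in $\gamma_h$ is a good start for the second stage. It remains to find one that is also cheap to reach from $x$.

### 3.2 Size Analysis

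The *$r$-list* of $W^h$ is the subsequence of its full first-visit order on which $w_h\le r$. It starts with $h$, and $V(b,b')\le r$ whenever $b$ precedes $b'$ in it.

**Theorem 3.2 (Hitting times along a rollout).** Fix $h,x\in S$, $r>0$ and $\theta\in(0,1]$. Let $a$ be the first state of the $r$-list with $V(x,a)\le r$. Let $N$ be the least number of consecutive blocks into which the list from $a$ onward can be cut so that
$$b\longmapsto V(x,b)-V(h,b)$$
has oscillation at most $4\theta r$ on each block. Set $N=0$ if $a$ does not exist. Then $\mathbb EN=O(\theta^{-3}\log n)$.

Up to a constant, this function is a difference of two Green functions killed at $a$. Far from $a$ in commute time, each is almost nondecreasing along the list. Near $a$ they can fluctuate, but the walk exhausts the nearby goals before many fluctuations occur.

## 4 Worst-Case Environments

We first test the pruning rule of [5], giving it exact hitting times in place of its learned score.

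**Proposition 4.1 (Tree plus nearest neighbours).** Consider the chain on $S=\mathbb Z_n$, $n\ge3$, that moves from $x$ to $x+1$ with probability $1/2$ and otherwise jumps to a uniform state. Keep a minimum spanning tree of the symmetrized hitting times, in both directions, and the $\kappa\ge1$ cheapest arcs out of each state. The resulting graph has stretch at least $\lfloor n/2\rfloor/(2\kappa)$.

The next two results apply to every planning graph.

**Proposition 4.2 (The threshold is 2).** Let $n\ge4$ be even. For simple random walk on $K_{n/2,n/2}$, every planning graph on all $n$ vertices with stretch less than $2+1/(n-1)$ has at least $n^2/2$ arcs.

This example is reversible and has $\Phi<2$. It also shows that a polynomial dependence on $1/\epsilon$ is unavoidable.

**Theorem 4.3 (Size lower bound).** Let $t\ge1$, and let $k,q$ be positive integers with $kq\le n/2$. There is a process with $k$ policies, a coreset of size $n$ and $\Phi\le3n^2(8t)^q$, for which every planning graph of stretch $t$ has at least $kqn/2$ arcs.

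Fix $t$, let $k\le n/2$, and allow aspect ratios up to some $\Phi_0\ge(24tn^2)^2$. Choosing $q=\min\{\lfloor n/(2k)\rfloor,\lfloor\ln\Phi_0/(2\ln8t)\rfloor\}$ forces $\Omega(\min\{n^2,kn\log\Phi_0\})$ arcs. In this range, for every fixed stretch above $2$, Corollary 2.4 and the trivial bound $n^2$ determine the worst-case size up to a factor $O(\log^4n)$.

## 5 Open Questions and Scientific Impact

Hitting times can be pruned in a way that general quasimetrics cannot. The number of arcs needed per state depends linearly on the number of policies and only polylogarithmically on the number of goals. This gives a reason to plan with hitting times that goes beyond the triangle inequality.

The result is asymptotic. The factor $\epsilon^{-5}\log^4n$ is unlikely to be optimal, and our bound improves on $n^2$ only for large coresets. We have run no experiments. The construction uses a simulator and exact hitting times, so building such graphs from a fixed offline data set remains open. So does the extension to reducible chains and to goals that are sets of states.

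## References

[1] D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Monograph, 2002, recompiled 2014.

[2] V. L. Alev, N. Anari, L. C. Lau and S. Oveis Gharan. Graph clustering using effective resistance. ITCS, 2018.

[3] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.

[4] S. Baek et al. Graph-assisted stitching for offline hierarchical reinforcement learning. ICML, 2025.

[5] M. V. Boock, A. Akgül, M. M. Çelikok and M. Kandemir. Hitting time isomorphism for multi-stage planning with foundation policies. arXiv:2605.06470, 2026.

[6] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 1997.

[7] E. Cohen, E. Halperin, H. Kaplan and U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM J. Comput.*, 2003.

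[8] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. FOCS, 2016.

[9] B. Eysenbach, R. Salakhutdinov and S. Levine. Search on the replay buffer. NeurIPS, 2019.

[10] P. Matthews. Covering problems for Markov chains. *Ann. Probab.*, 1988.

[11] L. Roditty, M. Thorup and U. Zwick. Roundtrip spanners and roundtrip routing in directed graphs. *ACM Trans. Algorithms*, 2008.

[12] R. Seidel and C. Aragon. Randomized search trees. *Algorithmica*, 1996.

[13] D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[14] M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *J. ACM*, 2004.

## A Basic Markov Chain Concepts

Let $P$ be a finite irreducible kernel with stationary law $\lambda$. Write $C(x,y)=V(x,y)+V(y,x)$ for the commute time. None of the following facts requires reversibility.

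**Green function.** Define
$$G_a(y,z)=\lambda(z)^{-1}\,\mathbb E_y\big|\{0\le t<T_a:X_t=z\}\big|.$$
By [1, Lemma 2.9],
$$G_a(y,z)=V(y,a)+V(a,z)-V(y,z).\tag{1}$$
In particular, $G_a(b,b)=C(a,b)$. For $b\neq a$, the strong Markov property gives $G_a(y,b)=\mathbb P_y(T_b<T_a)G_a(b,b)$ and $G_a(y,z)\ge\mathbb P_y(T_b<T_a)G_a(b,z)$. Hence
$$G_a(y,z)\ge G_a(y,b)\,\frac{G_a(b,z)}{C(a,b)}.\tag{2}$$

**Excursions.** Successive excursions from $a$ are i.i.d. with mean length $1/\lambda(a)$. Read backwards, an excursion has the law of an excursion of the reversed kernel $P^*(z,u)=\lambda(u)P(u,z)/\lambda(z)$.

**Matthews' bound** [10]. From a start in $U\subseteq\mathcal X$, the expected time to visit all of $U$ is at most $(1+\ln|U|)\max_{u,v\in U}V(u,v)$.

**Ville's inequality.** A nonnegative supermartingale satisfies $\mathbb P(\sup_tM_t\ge c)\le\mathbb EM_0/c$ for $c>0$.

**Downcrossings.** The number of downcrossings of $[s,s+\delta]$ by a sequence is the largest $d$ for which there are indices $t_1<t_1'<\dots<t_d<t_d'$ with value at least $s+\delta$ at each $t_i$ and at most $s$ at each $t_i'$.

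## B Auxiliary Lemmata

**Lemma B.1 (Crossing rate of a Green function).** Let $f=G_a(y,\cdot)$, $s\ge0$ and $\delta>0$. Start the chain at $a$, and let $\tau$ be a stopping time with $X_\tau=a$ and $\mathbb E\tau<\infty$. The expected number of downcrossings of $[s,s+\delta]$ by $(f(X_t))_{0\le t\le\tau}$ is at most $\mathbb E\tau/\delta$.

*Proof.* If $y=a$ then $f=0$, so assume $y\ne a$. Counting visits by their preceding step gives
$$\sum_u\lambda(u)f(u)P(u,z)=\begin{cases}\lambda(z)f(z)-\mathbf 1\{z=y\},&z\ne a,\\ 1,&z=a.\end{cases}$$
Thus $P^*f\le f$ off $a$, and $P^*f(a)=1/\lambda(a)$.

Let $(Y_t)$ be an excursion of $P^*$ from $a$, stopped on its return. Then $(f(Y_t))_{t\ge1}$ is a bounded supermartingale with initial mean $1/\lambda(a)$ and final value $f(a)=0$. Call a step *descending* if it starts after the process has reached a level at least $s+\delta$ and before it next reaches a level at most $s$. This is determined before the step is taken, so the sum of the increments over all other steps has nonpositive mean. All sums are integrable because the excursion has finite mean length.

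Every descent is completed, since the final value is $0\le s$. If there are $d$ downcrossings, the descending increments therefore sum to at most $-\delta d$. All increments together sum to $-f(Y_1)$. Taking expectations gives $\delta\,\mathbb Ed\le1/\lambda(a)$.

A sequence that starts and ends at $0$ has as many upcrossings as downcrossings of $[s,s+\delta]$. Reversing it therefore preserves $d$, and the same bound holds for an excursion of $P$.

Finally, $\tau$ is the end of the $J$-th excursion, where $J$ is a stopping time for the sequence of excursions. Downcrossings add over excursions because $f(a)=0$. By Wald's identity, $\mathbb E\tau=\mathbb EJ/\lambda(a)$, and the expected total number of downcrossings is at most $\mathbb EJ/(\lambda(a)\delta)=\mathbb E\tau/\delta$. ∎

**Lemma B.2 (From crossings to blocks).** Let a finite sequence take values in $[0,J\delta]$, where $J$ is a positive integer. Let $d_i$ count its downcrossings of $[i\delta,(i+1)\delta]$. The sequence can be cut into at most $1+\sum_{i=0}^{J-1}(2d_i+1)$ consecutive blocks of oscillation at most $2\delta$.

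*Proof.* Cut greedily into maximal blocks. Extend each nonfinal block by the next term and call the result a window. Each window has oscillation greater than $2\delta$. So for some $0\le i<J$ it contains a low value, at most $i\delta$, and a high value, at least $(i+1)\delta$. Assign the window to one such $i$.

Windows overlap only at endpoints. If $q$ windows are assigned to $i$, choose a high value in the first, a low value in the second, and so on. This yields $\lfloor q/2\rfloor$ downcrossings, so $q\le2d_i+1$. ∎

## C Main Results

### C.1 Proof of Lemma 3.1

Fix a ranking $\sigma$. Concatenate $W^x$ up to $p(x)$, then $W^{p(x)}$ up to $p(p(x))$, and so on, letting the walk from the top-ranked state run forever. Ranks increase strictly, so no walk is used twice. By the strong Markov property, the result is a walk $(X_t)$ with law $\mathbb P_x$. The set $A(x)$ consists of its *records*, the states of $S$ that outrank all states of $S$ visited earlier.

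*Part 1.* Let $u_\sigma(x)$ and $v_\sigma(x)$ be the expectations of $|A(x)|$ and $|\{h:x\in\gamma_h\}|$ given $\sigma$. Take any probability vector $\nu$ on $S$ and set $\mu(x)=\nu(x)/2+1/(2n)$. Rank the states by independent exponential clocks of rates $\mu(x)$, with earlier clocks ranked higher.

Fix a first-visit order $b_1,\dots,b_n$ and put $s_j=\mu(b_1)+\dots+\mu(b_j)$. Then
$$\sum_{j=1}^n\frac{\mu(b_j)}{s_j}\le1+\sum_{j=2}^n\ln\frac{s_j}{s_{j-1}}\le1+\ln2n=:\ell.$$
The state $b_j$ is a record with probability $\mu(b_j)/s_j$. Averaging over the order gives $\mathbb E_\sigma u_\sigma(x)\le\ell$ for every $x$.

If the order is that of $W^h$, then $b_j\in\gamma_h$ exactly when $h=b_1$ is ranked highest among $b_1,\dots,b_j$. This has probability $\mu(h)/s_j$. Hence $\mathbb E\,\mu(\gamma_h)\le\ell\mu(h)$. Summing over $h$ gives $\sum_x\mu(x)\mathbb E_\sigma v_\sigma(x)\le\ell$.

Since $\nu\le2\mu$, for every $\nu$ some ranking satisfies $\sum_x\nu(x)(u_\sigma(x)+v_\sigma(x))\le3\ell$. The minimax theorem for finite games gives one law on rankings under which $\mathbb E_\sigma[u_\sigma(x)+v_\sigma(x)]\le3\ell$ for all $x$.

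*Part 2.* This holds for every fixed ranking. The process $V(X_{t\wedge T_g},g)$ is a nonnegative supermartingale, because $PV(\cdot,g)=V(\cdot,g)-1$ off $g$. By Ville's inequality, with probability at least $\epsilon/(1+\epsilon)$,
$$V(X_t,g)\le(1+\epsilon)V(x,g)\qquad\text{for all }t\le T_g.$$
Let $h$ be the last record reached by time $T_g$. Then $h\in A(x)$ and $g\in\gamma_h$. Every state preceding $g$ in $\gamma_h$ is visited by $(X_t)$ before $T_g$. On the event above, therefore, $w_h(g)\le(1+\epsilon)V(x,g)$. ∎

### C.2 Proof of Theorem 3.2

The value $w_h(b)$ is known when $b$ is first visited. So the time at which $a$ is found is a stopping time, possibly infinite. Condition on its being finite and on the walk up to that time. The remaining walk $(X_t)$ has law $\mathbb P_a$. Call the part of the $r$-list from $a$ onward the *tail*. Its states are first visited by $(X_t)$ in their listed order.

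Put $\delta=\theta r$, and let $f_y=G_a(y,\cdot)$ for $y\in\{x,h\}$. By (1),
$$V(x,b)-V(h,b)=V(x,a)-V(h,a)+f_h(b)-f_x(b).\tag{3}$$
Fix $y\in\{x,h\}$. We have $V(y,a)\le r$, and $V(a,b)\le r$ for every $b$ in the tail. So (1) gives $0\le f_y\le2r$ on the tail.

*Drops start near $a$.* Let $b\ne a$ precede $b'$ in the tail. By (1),
$$G_a(b,b')=C(a,b)-V(a,b)-V(b,b')+V(a,b')\ge C(a,b)-2r.$$
Then (2) gives
$$f_y(b)-f_y(b')\le\frac{2r\,f_y(b)}{C(a,b)}\le\frac{4r^2}{C(a,b)}.$$
No drop starts at $a$, where $f_y=0$. Hence every drop of size at least $\delta$ along the tail starts in $U\setminus\{a\}$, where
$$U=\{b\in S:C(a,b)\le K\},\qquad K=4r^2/\delta.$$

*Nearby goals are exhausted quickly.* Let $\tau$ be the first time at which $(X_t)$ has visited all of $U$ and is at $a$. Hitting times within $U$ are at most $2K$, by the triangle inequality through $a$. The final return to $a$ takes expected time at most $K$. Matthews' bound gives $\mathbb E\tau\le K(3+2\ln n)$.

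*Counting crossings.* For $i\ge0$, let $d_i$ count the downcrossings of $[i\delta,(i+1)\delta]$ by $f_y$ along the tail. Each starts at the first visit to a state of $U\setminus\{a\}$, hence before $\tau$. All but the last end before the next one starts. The last can be ended at time $\tau$ instead, because $f_y(X_\tau)=0$. Thus $d_i$ is at most the number of downcrossings by $(f_y(X_t))_{t\le\tau}$. Lemma B.1 gives
$$\mathbb Ed_i\le\mathbb E\tau/\delta\le4\theta^{-2}(3+2\ln n).$$

Apply Lemma B.2 with $J=\lceil2/\theta\rceil$. The tail splits into an expected $O(\theta^{-3}\log n)$ blocks on which $f_y$ has oscillation at most $2\delta$. Combine the cuts for $y=x$ and $y=h$. By (3), $V(x,\cdot)-V(h,\cdot)$ has oscillation at most $4\delta$ on each resulting block. The bound is uniform over the conditioning. ∎

### C.3 Proof of Theorem 2.3

*One round serves a pair with probability at least $\epsilon/2$.* Fix $x\ne g$ and a scale $r$ with $2V(x,g)\le r<4V(x,g)$. Suppose the event in Lemma 3.1(2) occurs, with witness $h$. Then $w_h(g)\le r$, so $g$ lies in some list $L(h,r,j)$. Since $V(x,g)\le r$, it lies in the part of that list processed in step (iv).

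Let $R\in\mathcal R(x)$ be a region chosen there that contains $g$. For every $b\in R$, including $b=e(R)$,
$$V(x,b)\le V(x,g)+5\theta r\le(1+\epsilon)V(x,g).$$
The entrance equals or precedes $g$ in $\gamma_h$, so $V(e(R),g)\le w_h(g)\le(1+\epsilon)V(x,g)$. The pair is therefore served.

*Expected load of one round.* Fix $x$, $h$ and $r$, and let $N$ be as in Theorem 3.2. The part of $L(h,r,j)$ processed in step (iv) is a subsequence of the $r$-list from $a$ onward. On it, $V(h,\cdot)$ has oscillation at most $\theta r$. Intersecting it with the $N$ blocks gives at most $N$ intervals on which $V(x,\cdot)$ has oscillation at most $5\theta r$. Summing over $j$, the pair $(h,r)$ contributes $O(\theta^{-1}N\log n)$ regions to $\mathcal R(x)$ if $h\in A(x)$, and none otherwise.

The variable $N$ depends only on the unstopped walk $W^h$. Given the ranking, the event $h\in A(x)$ depends only on walks from states ranked below $h$. So this event is independent of $N$. There are $O(\log2\Phi)$ scales, so Lemma 3.1(1) and Theorem 3.2 give
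$$\mathbb E|\mathcal R(x)|=O(\epsilon^{-4}\log^3n\,\log2\Phi).$$
A state belongs to at most one list per scale for each segment that contains it. By Lemma 3.1(1), it belongs to $O(\log^2n\,\log2\Phi)$ regions in expectation.

*Repetition.* A *batch* consists of $\lceil2/\epsilon\rceil$ independent rounds. It serves a given pair with probability at least $1-e^{-1}>1/2$. Let $\Lambda_0=O(\epsilon^{-5}\log^3n\,\log2\Phi)$ bound, for every state, both the expected number of regions it selects in a batch and the expected number that contain it.

Prune each batch as follows. If a state selects more than $8\Lambda_0$ regions, cancel its selections. If a state belongs to more than $8\Lambda_0$ regions, delete it from all of them. Leave the entrances unchanged and drop empty regions.

A served pair $(x,g)$ remains served unless the first rule applies to $x$ or the second applies to $g$. By Markov's inequality, each of these has probability at most $1/8$. A pruned batch thus serves the pair with probability at least $1/4$.

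Take the union of $\lceil8\ln n\rceil$ independent pruned batches. A given pair is unserved with probability at most $(3/4)^{8\ln n}\le n^{-2}$. With positive probability, all $n(n-1)$ pairs are served. The load is always at most $8\Lambda_0\lceil8\ln n\rceil$. ∎

### C.4 Proofs of Corollaries 2.4 and 2.5

For one policy, take an $(\epsilon/2)$-cover of load $\Lambda$. Include the arcs $(x,e(R))$ for $R\in\mathcal R(x)$ and the arcs $(e(R),g)$ for $g\in R$, omitting loops. There are at most $2n\Lambda$ arcs. If $R$ serves $(x,g)$, then
$$V(x,e(R))+V(e(R),g)\le(2+\epsilon)V(x,g).$$

For $k$ policies, take the union of the $k$ graphs. Replace each arc $(x,g)$ of an optimal route by the route just constructed for a policy attaining $D(x,g)$. Since $D\le V^{\pi_i}$ for every $i$, the total cost is at most $2+\epsilon$ times the optimum. This proves Corollary 2.4.

For Corollary 2.5, take an $\epsilon$-cover. Set $\phi_R(x)=\max_{b\in R}V(x,b)$ if $R\in\mathcal R(x)$, and $\omega_R(g)=0$ if $g\in R$. Set all other coordinates to $\infty$. Every finite sum $\phi_R(x)+\omega_R(g)$ is at least $V(x,g)$. A region serving $(x,g)$ gives a sum of at most $(1+\epsilon)V(x,g)$. ∎

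### C.5 Proofs of Propositions 4.1 and 4.2

For Proposition 4.1, write $v_d=V(x,x+d)$ for $0\le d<n$, and let $\bar v$ be the average of these values. Then $v_0=0$, and $v_d=1+v_{d-1}/2+\bar v/2$ for $d\ge1$. So $v_d=c(1-2^{-d})$ with $c=2+\bar v$.

The $\kappa$ cheapest arcs out of a state therefore advance by at most $\kappa$. For $1\le d<n$, the sum $v_d+v_{n-d}$ is minimized exactly at $d\in\{1,n-1\}$. These edges form a spanning cycle, so every minimum spanning tree uses only them. A route from $0$ to $\lfloor n/2\rfloor$ thus has at least $\lfloor n/2\rfloor/\kappa$ arcs. Each costs at least $c/2$, while the direct hitting time is less than $c$.

For Proposition 4.2, first-step analysis shows that $V=n-1$ between opposite sides and $V=n$ between distinct vertices of the same side. A two-arc route between opposite sides costs $2n-1$. A longer route costs at least $3(n-1)\ge2n-1$. Since $(2n-1)/(n-1)=2+1/(n-1)$, any smaller stretch requires all $n^2/2$ arcs between the sides. ∎

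### C.6 Proof of Theorem 4.3

Put $p_j=(8t)^{-j}$ for $0\le j\le q$, and $M=(q+1)(8t)^q$. The coreset consists of $n-kq\ge n/2$ sources and $k$ lanes, where lane $i$ contains goals $g_{i,1},\dots,g_{i,q}$. There is one further state $o$. The dynamics are as follows.

- At a source, policy $\pi_i$ enters lane $i$. The policies agree elsewhere.
- In a lane, the chain moves through the remaining goals in increasing order and then to $o$. It skips the $j$-th goal independently with probability $p_j$.
- At $o$, the chain stays with probability $1-1/M$. Otherwise it jumps to a uniform state of the coreset.

Each policy induces an irreducible chain. A cycle between successive entries to $o$ has mean length at most $M+q+1\le2M$, and it visits any given coreset state with probability at least $1/n$. By Wald's identity, $V_{\max}\le q+1+2nM\le3nM$. Since $V_{\min}\ge1$ and $q+1\le n$, we get $\Phi\le3n^2(8t)^q$.

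Under $\pi_i$, a cycle visits $g_{i,j}$ with probability at least $\frac12\cdot\frac78$. Hence $M\le V^{\pi_i}(o,g_{i,j})\le5M$. From a source $x$, the first pass misses $g_{i,j}$ with probability $p_j$. Since $q+1\le Mp_j$,
$$Mp_j\le V^{\pi_i}(x,g_{i,j})\le q+1+5Mp_j\le6Mp_j.$$
Every other policy must pass through $o$ to get from $x$ to $g_{i,j}$, at cost at least $M$. So $Mp_j\le D(x,g_{i,j})\le6Mp_j$.

An arc that enters a source, changes lanes or goes backwards in a lane costs at least $M$, because every policy must pass through $o$. Consider a route from $x$ to $g_{i,j}$ that avoids the direct arc. Either it contains such an arc, or it begins with $(x,g_{i,l})$ for some $l<j$. In both cases its cost is at least
$$Mp_{j-1}=8tMp_j>tD^*(x,g_{i,j}).$$
Stretch $t$ therefore requires every arc from a source to a goal, and there are at least $kqn/2$ of these. ∎
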